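# A sharp step-size bound for the ergodic-type method for systems of split variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wen, Chen and Lu proved that their ergodic-type method for $m$ split variational inclusions and countably many nonexpansive mappings converges for steps $\epsilon<1/\max_j\|A_j\|^2$. We ask how far the step can be raised for given linear operators $A_j$ and given coefficients. For constant coefficients and operators of rank at least $m+1$, the method converges for all consistent data if and only if $\epsilon\leqslant 4/\Lambda$, where $\Lambda$ is the norm of an explicit block operator. The rank $m+1$ cannot be lowered. The endpoint is admissible, but for a constant anchor with parameters $2/(n+2)$ the worst-case residual changes there from order $n^{-1/2}$ to order $n^{-1/4}$. Under the same assumptions on coefficients and ranks, we find the exact bound for linear monotone operators, which can be larger by an arbitrary factor. We also show that relaxed forward-backward splitting converges at the endpoint of its relaxation range, except for one step size.

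*Keywords:* Split variational inclusion, ergodic-type iteration, nonexpansive mapping, step size, forward-backward splitting.

*2020 MSC:* 47H05, 47H09, 47J25, 65K15.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, and let $A_1,\dots,A_m:H_1\to H_2$ be nonzero bounded linear operators. Put $L_j=\|A_j\|^2$ and $L=\max_jL_j$. Given maximal monotone operators $B$ on $H_1$ and $B_j$ on $H_2$, the system of split variational inclusions asks for $x\in H_1$ with

$$0\in Bx,\qquad 0\in B_j(A_jx),\quad j=1,\dots,m. \tag{1.1}$$

We write $\mathscr S$ for its solution set and $J_\lambda^B=(I+\lambda B)^{-1}$ for the resolvent, with $\lambda>0$ fixed.

In 2012, Byrne, Censor, Gibali and Reich [3] solved such problems by resolvent iterations, with steps below $2/L$ when $m=1$. In 2014, Kazmi and Rizvi [7] added a fixed point constraint. In 2017, Wen, Chen and Lu [10] treated countably many nonexpansive mappings $S_i$ by the ergodic-type method

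$$\begin{cases}u_{n,j}=J_\lambda^B\big[x_n-\epsilon A_j^*(I-J_\lambda^{B_j})A_jx_n\big],\quad j=1,\dots,m,\\ y_n=\beta_{n,0}x_n+\sum_{j=1}^m\beta_{n,j}u_{n,j},\\ x_{n+1}=\alpha_nf(x_n)+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)S_iy_n.\end{cases} \tag{1.2}$$

Here $f$ is a $\rho$-contraction, and the parameters satisfy:

(C1) $1=\alpha_0>\alpha_1>\cdots$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(C2) $\beta_{n,j}\geqslant0$, $\sum_{j=0}^m\beta_{n,j}=1$, $\liminf_n\beta_{n,j}>0$ and $\sum_n|\beta_{n+1,j}-\beta_{n,j}|<\infty$ for $0\leqslant j\leqslant m$.

Fix the $A_j$ and these parameters. We call a step $\epsilon>0$ *admissible* if, for all $B,B_j,S_i,f,x_1$ with $\Omega=\mathscr S\cap\bigcap_i\mathrm{Fix}(S_i)\neq\emptyset$, the sequence (1.2) converges strongly to the point $q=P_\Omega f(q)$. Theorem 3.1 of [10] says that every $\epsilon<1/L$ is admissible. The experiments in [10] converge faster as $\epsilon$ grows. This raises the question of which steps are admissible.

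The best sufficient condition known to us comes from the calculus of averaged mappings of Ogura and Yamada [8] and Combettes and Yamada [4]. Giselsson [5] and Bartz, Dao and Phan [1] showed that under-relaxation permits forward-backward steps up to twice the classical bound. The rules of [1] show that, for constant coefficients $\beta_j$, the mapping $x_n\mapsto y_n$ is averaged when

$$\epsilon L<4\qquad\text{and}\qquad\sum_{j=1}^m\frac{2\beta_j}{4-\epsilon L_j}<1. \tag{1.3}$$

On the other hand, Huang, Ryu and Yin [6] proved that the constant of [8] for a composition of two averaged mappings is optimal. These results use only the norms of the $A_j$. They also leave open whether a worst case exists when, as in (1.2), all $m$ branches share one resolvent.

The purpose of this paper is to find the exact range. For positive $\beta=(\beta_0,\dots,\beta_m)$ with sum one, define

$$\Lambda(\beta)=\sup_{0\neq v\in H_2^m}\frac{\sum_j\beta_j\|A_j^*v_j\|^2+\frac1{1+\beta_0}\big\|\sum_j\beta_jA_j^*v_j\big\|^2}{\sum_j\beta_j\|v_j\|^2},\qquad \epsilon^*=\frac4{\Lambda(\beta)}. \tag{1.4}$$

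Unmarked sums over $j$ run from $1$ to $m$. For constant coefficients and $\operatorname{rank}A_j\geqslant m+1$ (possibly infinite), we prove that **the admissible steps are exactly $(0,\epsilon^*]$**. Sufficiency needs no rank condition. At the endpoint, the usual quadratic estimate for averaged mappings is replaced by one of fourth order, which also lets variable coefficients overshoot the bound by $o(\sqrt{\alpha_n})$.

We further obtain the exact bound for linear $B$, sharp residual rates, and an endpoint theorem for forward-backward splitting. Our general divergence example uses a nontrivial $S_i$. For coordinate operators on a power of an infinite-dimensional space, with equal coefficients $\beta_1=\dots=\beta_m$, we show that $\epsilon^*$ is exact even when all $S_i=I$. We do not determine the range for $S_i=I$ and general $A_j$.

## 2. Preliminaries

A mapping $T$ is *firmly nonexpansive* if $\|Tx-Ty\|^2\leqslant\langle Tx-Ty,x-y\rangle$, or equivalently if $2T-I$ is nonexpansive. In that case $I-T$ is firmly nonexpansive too. A mapping $F$ is *$\tau$-inverse strongly monotone* if $\tau F$ is firmly nonexpansive.

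**Lemma 2.1** (see [2]). *In a Hilbert space the following hold.*

(i) (Minty) *The resolvents $J_\lambda^B$ of maximal monotone operators are exactly the everywhere defined firmly nonexpansive mappings.*

(ii) (Kirszbraun) *A nonexpansive mapping on a subset extends nonexpansively to the whole space.*

(iii) (Browder) *If $T$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 2.2** ([11]). *Let $a_n\geqslant0$ and $a_{n+1}\leqslant(1-\tau_n)a_n+\delta_n$, where $\tau_n\in(0,1)$ and $\sum\tau_n=\infty$. If $\limsup\delta_n/\tau_n\leqslant0$ or $\sum|\delta_n|<\infty$, then $a_n\to0$.*

By Lemma 2.1(i), choosing $B$ and $B_j$ amounts to choosing arbitrary firmly nonexpansive mappings $J=J_\lambda^B$ and $G_j=I-J_\lambda^{B_j}$. Reducing worst cases to the inequalities that define these mappings is the viewpoint of performance estimation [9]. Put

$$U_j=J(I-\epsilon A_j^*G_jA_j),\qquad V=\beta_0I+\sum_j\beta_jU_j,\qquad \operatorname{Res}(x)=\|x-Jx\|+\sum_j\|G_jA_jx\|.$$

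The residual $\operatorname{Res}$ vanishes exactly on $\mathscr S$. For the next two lemmas we require only that $\beta_1,\dots,\beta_m>0$ and $\beta_0=1-\sum_j\beta_j>-1$.

Give $H_2^m$ the inner product $\langle v,v'\rangle_\beta=\sum_j\beta_j\langle v_j,v_j'\rangle$. Then $\Lambda$ is the norm of the positive self-adjoint operator

$$(\Gamma v)_j=A_j\Big(A_j^*v_j+\frac1{1+\beta_0}\sum_{k=1}^m\beta_kA_k^*v_k\Big).$$

This operator is unitarily equivalent to the block matrix with entries $\big(\delta_{jk}+\frac{\sqrt{\beta_j\beta_k}}{1+\beta_0}\big)A_jA_k^*$, so $\Lambda$ is continuous in $\beta$. For $m=1$ we have $\Lambda=2L/(1+\beta_0)$. We write $\delta=4-\epsilon\Lambda$.

For $x,y\in H_1$, set $z=x-y$ and

$$r_j=G_jA_jx-G_jA_jy,\qquad g_j=\epsilon A_j^*r_j,\qquad d_j=z-(U_jx-U_jy),\qquad k_j=2d_j-g_j,$$

$$\bar g=\frac1{1+\beta_0}\sum_j\beta_jg_j,\qquad l_j=k_j-\bar g,\qquad \bar l=\sum_j\beta_jl_j.$$

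Firm nonexpansiveness of $G_j$ and $J$ gives

$$s_j:=\epsilon\langle r_j,A_jz-r_j\rangle\geqslant0,\qquad t_j:=\langle d_j-g_j,z-d_j\rangle\geqslant0.$$

We shall compare the quantities

$$D=\|z\|^2-\|Vx-Vy\|^2,\qquad \Delta^2=\sum_j\big(\|r_j\|^2+\|d_j\|^2\big).$$

**Lemma 2.3.** *We have $D=\frac12\epsilon\delta\|r\|_\beta^2+\Sigma$, where*

$$\Sigma=\frac{\epsilon^2}2\langle(\Lambda I-\Gamma)r,r\rangle_\beta+2\sum_j\beta_j(s_j+t_j)+\Big(\frac12\sum_j\beta_j\|l_j\|^2-\frac14\|\bar l\|^2\Big).$$

*All three terms are nonnegative, and the last is at least $\frac{1+\beta_0}4\sum_j\beta_j\|l_j\|^2$.*

*Proof.* Since $4\langle d_j-g_j,d_j\rangle=\|k_j\|^2-\|g_j\|^2$, the definitions give

$$\langle g_j,z\rangle=s_j+\epsilon\|r_j\|^2,\qquad 2\langle k_j,z\rangle-\|k_j\|^2=2s_j+4t_j+2\epsilon\|r_j\|^2-\|g_j\|^2. \tag{2.1}$$

Put $h=\sum_j\beta_jd_j=\bar g+\frac12\bar l$. Then $Vx-Vy=z-h$, so

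$$D=\sum_j\beta_j\langle g_j+k_j,z\rangle-\|h\|^2=\sum_j\beta_j\Big(2s_j+2t_j+2\epsilon\|r_j\|^2-\tfrac12\|g_j\|^2+\tfrac12\|k_j\|^2\Big)-\|h\|^2.$$

Substituting $k_j=\bar g+l_j$ yields

$$\frac12\sum_j\beta_j\|k_j\|^2-\|h\|^2=-\frac{1+\beta_0}2\|\bar g\|^2+\frac12\sum_j\beta_j\|l_j\|^2-\frac14\|\bar l\|^2.$$

The identity now follows from

$$\epsilon^2\langle\Gamma r,r\rangle_\beta=\sum_j\beta_j\|g_j\|^2+(1+\beta_0)\|\bar g\|^2. \tag{2.2}$$

The last assertion follows from $\|\bar l\|^2\leqslant(1-\beta_0)\sum_j\beta_j\|l_j\|^2$. □

The main point is that, near the critical step, the terms of $\Sigma$ cannot all be small unless $\Delta$ is small.

**Lemma 2.4.** *Let $0<b\leqslant\epsilon\leqslant1/b$. Assume either that $\beta_0,\dots,\beta_m\geqslant b$, or that $m=1$ and $b\leqslant|\beta_0|\leqslant1-b$. There are $c,C,\eta_0>0$, depending only on $b,m,L$, such that:*

(i) *if $\delta\geqslant0$, then $D\geqslant c\delta\Delta^2$;*

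(ii) *if $|\delta|\leqslant\eta_0$, then $\Delta^2\leqslant C\|z\|\sqrt\Sigma$;*

(iii) *if $\eta:=\max\{-\delta,0\}\leqslant\eta_0$ and $x\neq y$, then*

$$\|Vx-Vy\|^2\leqslant(1+C\eta^2)\|x-y\|^2-c\,\frac{\Delta^4}{\|x-y\|^2}. \tag{2.3}$$

*Proof.* All the vectors introduced above have norm $O(\|z\|)$, and $\Sigma=O(\|z\|^2)$. By Lemma 2.3, each of $s_j$, $t_j$ and $\|l_j\|^2$ is $O(\Sigma)$. Since $2d_j=g_j+\bar g+l_j$,

$$\Delta^2\leqslant C(\|r\|_\beta^2+\Sigma). \tag{2.4}$$

Together with Lemma 2.3 and $\delta\leqslant4$, this proves (i).

For (ii), put $E=\|z\|\sqrt\Sigma+|\delta|\,\|r\|_\beta^2$. Both $\Sigma$ and $D$ are $O(E)$. As $k_j-h=l_j-\frac12\bar l$ has norm $O(\sqrt\Sigma)$,

$$2\langle k_j,z\rangle-\|k_j\|^2=D+\langle k_j-h,2z-k_j-h\rangle=O(E).$$

Write $P=\sum_j\beta_j\|g_j\|^2$. From (2.1), and from (2.2) and the first term of $\Sigma$, we obtain respectively

$$P=2\epsilon\|r\|_\beta^2+O(E),\qquad P+(1+\beta_0)\|\bar g\|^2=4\epsilon\|r\|_\beta^2+O(E).$$

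Hence $P-(1+\beta_0)\|\bar g\|^2=O(E)$. The Cauchy–Schwarz inequality gives

$$P-(1+\beta_0)\|\bar g\|^2\geqslant\frac{2\beta_0}{1+\beta_0}P,$$

with equality when $m=1$. Under either assumption it follows that $P=O(E)$, so $\|r\|_\beta^2\leqslant CE$. For small $\eta_0$ we can absorb the term $|\delta|\,\|r\|_\beta^2$ and get $\|r\|_\beta^2\leqslant C\|z\|\sqrt\Sigma$. Now (2.4) gives (ii).

For $|\delta|\leqslant\eta_0$, we deduce

$$D\geqslant\Sigma-C\eta\|z\|\sqrt\Sigma\geqslant\tfrac12\Sigma-C'\eta^2\|z\|^2,$$

and (iii) follows from (ii). For $\delta>\eta_0$, it follows from (i) and $\Delta=O(\|z\|)$. □

If $y\in\mathscr S$, then $r_j=G_jA_jx$, $d_j=x-U_jx$ and $\|U_jx-Jx\|\leqslant\|g_j\|$. In that case

$$\operatorname{Res}(x)+\|x-Vx\|\leqslant C\Delta. \tag{2.5}$$

The last lemma constructs extremal data. Its $O$-terms are uniform in $v$ and in bounded $\epsilon$.

**Lemma 2.5.** *Let $\beta_0,\dots,\beta_m>0$, let $\operatorname{rank}A_j\geqslant m+1$ for all $j$, and let $\|v\|_\beta=1$. For small $\omega>0$, there are unit vectors $u$ and $e=u+O(\omega)$, and orthogonal projections $G_j$, such that $r=(G_jA_ju)_j=\omega v+O(\omega^2)$ and the following hold.*

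(i) *For some positively homogeneous firmly nonexpansive $J$, we have $U_ju=u+O(\omega)$ and $Vu=\kappa e$, where*

$$\kappa=1+\frac\epsilon4\langle(\epsilon\Gamma-4I)r,r\rangle_\beta+O(\omega^4).$$

(ii) *For some orthogonal projection $J$, we have $Vu=\kappa e$, where*

$$\kappa=1-\epsilon\|r\|_\beta^2+\frac{\epsilon^2}{2(1-\beta_0^2)}\Big\|\sum_j\beta_jA_j^*r_j\Big\|^2+O(\omega^4).$$

*Proof.* Choose $c_0>0$ and subspaces $E_j$ of dimension $m+1$ on which $\|A_jx\|\geqslant c_0\|x\|$. The space $Y=\{A_1^*v_1,\dots,A_m^*v_m\}^\perp$ has codimension at most $m$, so there are unit vectors $p_j\in E_j\cap Y$.

Consider $p(\xi)=\sum_j\xi_jp_j$ for $\xi\in[-1,1]^m$. When only $\xi_j$ varies, the inequality $\|A_jp(\xi)\|<c_0/(2m)$ holds on a set of diameter at most $1/m$. These $m$ inequalities therefore cover at most half of the cube. Normalizing a remaining $p(\xi)$ gives a unit vector $u$ with

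$$A_ju\perp v_j,\qquad \|A_ju\|\geqslant c_0/(2m^2)\qquad\text{for all }j.$$

Put $c_j=\|v_j\|^2/\|A_ju\|^2$, and let $G_j$ project onto the span of $v_j+\omega c_jA_ju$. Then

$$r_j=\frac{\omega(v_j+\omega c_jA_ju)}{1+\omega^2c_j}=\omega v_j+O(\omega^2).$$

The vectors $g_j=\epsilon A_j^*r_j$ satisfy $\langle g_j,u\rangle=\epsilon\|r_j\|^2$. Set

$$a_j=u-g_j,\qquad a=\sum_j\beta_ja_j,\qquad w=\beta_0u+\tfrac12a=\tfrac12\Big((1+\beta_0)u-\sum_j\beta_jg_j\Big),\qquad e=\frac w{\|w\|}.$$

For (i), take $Jx=\frac12(x+\|x\|e)$. It is firmly nonexpansive because $x\mapsto\|x\|e$ is nonexpansive. It gives $Vu=\kappa e$ with $\kappa=\|w\|+\frac12\sum_j\beta_j\|a_j\|$.

For (ii), let $J$ project onto the span of $a+\|a\|e$. Then $Ja=\frac12(a+\|a\|e)$, so $Vu=\kappa e$ with $\kappa=\|w\|+\frac12\|a\|$.

Both formulas follow by applying to each norm the expansion

$$\|tu-g\|=t-\langle g,u\rangle+\frac{\|g\|^2}{2t}+O(\omega^4),$$

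which is valid for fixed $t>0$ when $\langle g,u\rangle$ and $\|g\|^2$ are $O(\omega^2)$. □

## 3. Main results

Conditions (C1) and (C2) are assumed whenever (1.2) is used. By (C2), the coefficient vectors converge to a positive vector $\beta$. The symbols $\Lambda$ and $\epsilon^*$ refer to this limit.

**Theorem 3.1.** *Let $\eta_n=\max\{\epsilon\Lambda(\beta_{n,0},\dots,\beta_{n,m})-4,0\}$ for large $n$. If $\eta_n=o(\sqrt{\alpha_n})$, then $\epsilon$ is admissible. In particular, every $\epsilon<\epsilon^*$ is admissible, and so is $\epsilon^*$ when the coefficients are constant.*

*Proof.* We follow the plan of [10], with (2.3) in place of averagedness. Write $y_n=V_nx_n$, $\pi_i=\alpha_{i-1}-\alpha_i$, and

$$F_n=\alpha_nf+\sum_{i=1}^n\pi_iS_iV_n,$$

so that $x_{n+1}=F_nx_n$. Put $\sigma=(1-\rho)/2$. By (2.3), $V_n$ is Lipschitz with constant $1+o(\alpha_n)$. Hence $F_n$ is a $(1-\sigma\alpha_n)$-contraction for large $n$. Since $F_nq-q=\alpha_n(f(q)-q)$, the sequence $\{x_n\}$ is bounded. So are $f(x_n)$, $u_{n,j}$ and $S_iV_kx_n$, uniformly in all indices.

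For large $n$ we therefore have

$$\|x_{n+2}-x_{n+1}\|\leqslant(1-\sigma\alpha_{n+1})\|x_{n+1}-x_n\|+C\Big(\pi_{n+1}+\sum_{j=0}^m|\beta_{n+1,j}-\beta_{n,j}|\Big).$$

Lemma 2.2 gives $x_{n+1}-x_n\to0$. By convexity,

$$\|x_{n+1}-q\|^2\leqslant\alpha_n\|f(x_n)-q\|^2+\|y_n-q\|^2. \tag{3.1}$$

Thus $\limsup_n(\|x_n-q\|^2-\|y_n-q\|^2)\leqslant0$. Applying (2.3) and (2.5) to the pair $x_n,q$, we obtain $\operatorname{Res}(x_n)\to0$ and $y_n-x_n\to0$.

The mapping $S=\sum_{i\geqslant1}\pi_iS_i$ is nonexpansive. Its fixed point set is $\bigcap_i\mathrm{Fix}(S_i)$, because

$$\sum_i\pi_i\|x-S_ix\|^2\leqslant2\langle x-Sx,x-q\rangle.$$

Also $\|x_{n+1}-Sy_n\|\leqslant C\alpha_n$, so $x_n-Sx_n\to0$. Lemma 2.1(iii), applied to $S$, $J$ and $I-G_j$, places every weak cluster point of $\{x_n\}$ in $\Omega$. Hence $\limsup_n\langle f(q)-q,x_n-q\rangle\leqslant0$. Finally,

$$\begin{aligned}\|x_{n+1}-q\|^2&\leqslant\|F_nx_n-F_nq\|^2+2\alpha_n\langle f(q)-q,x_{n+1}-q\rangle\\&\leqslant(1-\sigma\alpha_n)\|x_n-q\|^2+2\alpha_n\langle f(q)-q,x_{n+1}-q\rangle.\end{aligned}$$

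Lemma 2.2 gives $x_n\to q$. □

**Theorem 3.2.** *Let $\operatorname{rank}A_j\geqslant m+1$ for all $j$. If $\epsilon>\epsilon^*$, there are data with $0\in\Omega$ and $f=0$ for which $\|x_n\|$ grows exponentially. Consequently, for constant coefficients, $\epsilon$ is admissible if and only if $\epsilon\leqslant\epsilon^*$.*

*Proof.* Choose a unit vector $v$ with $\epsilon\langle\Gamma v,v\rangle_\beta>4$. For small $\omega$, Lemma 2.5(i) gives $\kappa>1$, $\langle u,e\rangle>0$ and $\langle U_ju,e\rangle>0$. The numbers $\kappa_n=\langle V_nu,e\rangle$ are then positive and tend to $\kappa$.

Take $S_ix=\langle x,e\rangle u$ for all $i$, together with $f=0$ and $x_1=u$. Then $0\in\Omega$. Positive homogeneity gives $x_{n+1}=(1-\alpha_n)\kappa_nx_n$, so $\|x_n\|^{1/n}\to\kappa>1$. □

By the triangle inequality, $\Lambda$ is largest, for prescribed norms, when $A_j=\sqrt{L_j}\,I$. It is then the largest root of

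$$\sum_j\frac{\beta_jL_j}{\Lambda-L_j}=1+\beta_0.$$

Substituting $\Lambda=4/\epsilon$ shows that the best condition involving only constant coefficients and the norms is (1.3) with equality allowed in its second inequality.

The experiments in [10] use matrices for $B$ and $B_j$. Such data obey a different bound.

**Theorem 3.3.** *Let the coefficients be constant, and put*

$$\epsilon_{\rm lin}=\frac{2(1-\beta_0^2)}{\big\|\sum_j\beta_jA_j^*A_j\big\|}.$$

*If $J_\lambda^B$ is affine, $\Omega\neq\emptyset$ and $\epsilon\leqslant\epsilon_{\rm lin}$, then $x_n\to q$. If $\epsilon>\epsilon_{\rm lin}$ and all $A_j$ have rank at least $m+1$, then (1.2) diverges for some data in which the resolvents, the $S_i$ and $f$ are all linear.*

*Proof.* Give $H_2^m$ the weights $\beta_j/(1-\beta_0)$. Let $\mathbf Ax=(A_jx)_j$ and $\mathbf Gv=(G_jv_j)_j$. The mapping $\mathbf G$ is firmly nonexpansive, and for affine $J$,

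$$V=\beta_0I+(1-\beta_0)J(I-\epsilon\mathbf A^*\mathbf G\mathbf A).$$

This is a system with $m=1$ and the same solution set. Theorem 3.1 applies when $\epsilon\leqslant2(1+\beta_0)/\|\mathbf A\|^2=\epsilon_{\rm lin}$.

For the converse, the supremum of $\|\sum_j\beta_jA_j^*v_j\|^2$ over $\|v\|_\beta=1$ equals $\|\sum_j\beta_jA_j^*A_j\|$. Thus Lemma 2.5(ii) gives $\kappa>1$ for suitable $v$ and $\omega$. Choose $S_i$, $f$ and $x_1$ as in Theorem 3.2. □

The gap between $\epsilon^*$ and $\epsilon_{\rm lin}$ occurs even without fixed point constraints. The construction is harder, because no $S_i$ is available to return the orbit to its initial ray.

**Theorem 3.4.** *Let $H_2$ be infinite-dimensional, let $H_1=H_2^m$ with the usual product norm, and let $A_j$ be the $j$th coordinate map. Take constant coefficients $\beta_0=1-\theta$ and $\beta_j=\theta/m$, where $0<\theta<1$. Then*

$$\epsilon^*=\frac{4m(2-\theta)}{m(2-\theta)+\theta}<4,\qquad \epsilon_{\rm lin}=2m(2-\theta).$$

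*For every $\epsilon>\epsilon^*$, there are data with $0\in\Omega$, $f=0$ and all $S_i=I$ for which $\|x_n\|$ grows exponentially.*

*Proof.* Since $A_jA_k^*=\delta_{jk}I$, we have $\Lambda=1+\frac\theta{m(2-\theta)}$. Also $\sum_j\beta_jA_j^*A_j=\frac\theta mI$. This gives the two formulas.

For small $\omega\geqslant0$ and for $\kappa\geqslant1$, define

$$g=\frac{\epsilon i\omega}{1+i\omega},\qquad w=1-\frac\theta2-\frac{\theta g}{2m},\qquad \nu=\frac2\theta(\kappa-|w|),\qquad \sigma=m-1+|1-g|^2-m\nu^2.$$

We have $\operatorname{Re}g=|g|^2/\epsilon$, and therefore

$$|w|=1-\frac\theta2-\frac{\theta|g|^2}{2m\epsilon}+\frac{\theta^2|g|^2}{4m^2(2-\theta)}+O(|g|^4).$$

At $\kappa=1$ this yields $\sigma=(\Lambda-4/\epsilon)|g|^2+O(|g|^4)$.

Fix $0<c<\min\{1,\Lambda-4/\epsilon\}$ and an integer $N\geqslant1/c$. The argument of $w$ is continuous in $\omega$, vanishes at $0$, and is negative for $\omega>0$. For small $\psi>0$ we can therefore choose small $\omega_1,\dots,\omega_N>0$ whose associated values at $\kappa=1$ satisfy

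$$\arg w_k=-k\psi,\qquad \sigma_k>c|g_k|^2.$$

Now fix $\kappa>1$ so close to $1$ that these inequalities persist.

Identify a $2N$-dimensional subspace of $H_2$ with $\mathbb C^N$. Let every $G_j$ equal $\operatorname{diag}(g_k/\epsilon)$ on this subspace and zero on its complement. This mapping is firmly nonexpansive. Define $\xi_k>0$ by

$$\xi_k^2|g_k|^2=1-\frac k{N+1}.$$

These numbers sum to $N/2$, and nonnegativity of the Fejér kernel gives

$$\sum_{k=1}^N\xi_k^2|g_k|^2\cos k\phi\geqslant-\frac12\qquad(\phi\in\mathbb R). \tag{3.2}$$

Let $X_n\in H_1$ have all $m$ components equal to $(\xi_ke^{-ikn\psi})_k$. Let $Y_n$ have all components equal to $(\nu_k\xi_ke^{-ik(n+1)\psi})_k$. Put $Z_{n,j}=X_n-\epsilon A_j^*G_jA_jX_n$. Then

$$\|Z_{n,j}\|^2-\|Y_n\|^2=s:=\sum_k\xi_k^2\sigma_k>0.$$

With $\phi=(n-n')\psi$, direct calculation gives

$$s+\langle Y_n,Y_{n'}\rangle-\langle Z_{n,j},Z_{n',j'}\rangle=\sum_k\xi_k^2\Big[\sigma_k(1-\cos k\phi)+(1-\delta_{jj'})|g_k|^2\cos k\phi\Big].$$

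The right side is nonnegative for $j=j'$. For $j\neq j'$, (3.2) bounds it below by $cN/2-(1-c)/2\geqslant0$. Thus, for $t,t'\geqslant0$,

$$\|tZ_{n,j}-t'Z_{n',j'}\|^2-\|tY_n-t'Y_{n'}\|^2\geqslant s(t-t')^2\geqslant0.$$

The rule $R(tZ_{n,j})=tY_n$ is consequently well defined and nonexpansive, with $R0=0$. Extend it by Lemma 2.1(ii), and put $J=\frac12(I+R)$. Since

$$w_k+\frac\theta2\nu_ke^{-ik\psi}=\kappa e^{-ik\psi},$$

we have $V(tX_n)=\kappa tX_{n+1}$ for $t\geqslant0$. All $X_n$ have the same norm. Starting at $x_1=X_1$ therefore gives $\|x_{n+1}\|=(1-\alpha_n)\kappa\|x_n\|$. □

We next measure the cost of approaching the largest step.

**Theorem 3.5.** *Let the coefficients be constant, let all $A_j$ have rank at least $m+1$, and let $\alpha_n=2/(n+2)$. Let $W_n(\epsilon)$ be the supremum of $\operatorname{Res}(x_n)$ over all data with $f\equiv x_1$ and $\operatorname{dist}(x_1,\Omega)\leqslant1$. For $n\geqslant1$ and $\epsilon^*/2\leqslant\epsilon\leqslant\epsilon^*$,*

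$$W_n(\epsilon)\asymp\min\Big\{n^{-1/4},\ \big(n(\epsilon^*-\epsilon)\big)^{-1/2}\Big\}.$$

*The second entry is read as $+\infty$ at $\epsilon=\epsilon^*$, and the implied constants depend only on $\beta$ and the $A_j$.*

*Proof.* The mapping $V$ is nonexpansive by (2.3), so $\|x_n-q\|\leqslant1$. For $a_n=\|x_{n+1}-x_n\|$ we have $a_1\leqslant2/3$ and $a_n\leqslant(1-\alpha_n)a_{n-1}+2\pi_n$. The latter reads

$$(n+1)(n+2)a_n\leqslant n(n+1)a_{n-1}+4.$$

Hence $a_n\leqslant4/n$. For the pair $x_n,q$, inequality (3.1) gives $D\leqslant2a_n+\alpha_n\leqslant10/n$. By Lemma 2.4, $\Delta^4+\delta\Delta^2\leqslant C/n$. Since $\delta=\Lambda(\epsilon^*-\epsilon)$, the upper bound follows from (2.5).

For the lower bound, apply Lemma 2.5(i) with a unit vector $v$ such that $\langle(\Lambda I-\Gamma)v,v\rangle_\beta\leqslant\omega^2$. Then $\langle(\Lambda I-\Gamma)r,r\rangle_\beta=O(\omega^4)$, and so

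$$1-C(\delta\omega^2+\omega^4)\leqslant\kappa\leqslant1.$$

Let $\omega$ be a sufficiently small constant multiple of the asserted minimum, so that $\kappa^n\geqslant1/2$. Take $S_i=\langle\cdot,e\rangle u$ and $f\equiv x_1=u$. Then $x_k=\xi_ku$, where $\xi_1=1$ and

$$1\geqslant\xi_{k+1}=\alpha_k+(1-\alpha_k)\kappa\xi_k\geqslant\kappa\xi_k.$$

Therefore $\operatorname{Res}(x_n)\geqslant\frac12\|r\|_\beta\geqslant\omega/4$. □

Lemma 2.4 also applies to ordinary forward-backward splitting. In the notation below, the standard convergence condition is $\sum_n\theta_n(\theta-\theta_n)=\infty$; see [2, Theorem 26.14] and [1, 4]. It excludes the choice $\theta_n\equiv\theta$. For $\gamma<2\tau$, the higher-order tangency behind the next result is visible in the scaled relative graph computed in [6], but we have not seen this consequence drawn.

**Theorem 3.6.** *Let $B$ be maximal monotone and $F$ be $\tau$-inverse strongly monotone on $H_1$, with $Z=(B+F)^{-1}(0)\neq\emptyset$. Let $0<\gamma<4\tau$ with $\gamma\neq2\tau$, and put*

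$$\theta=2-\frac\gamma{2\tau},\qquad U=J_\gamma^B(I-\gamma F).$$

*If $0<\theta_n\leqslant\theta$ and $\sum_n\theta_n=\infty$, then $x_{n+1}=x_n+\theta_n(Ux_n-x_n)$ converges weakly to a point of $Z$. Moreover,*

$$\|x_n-Ux_n\|\leqslant C\operatorname{dist}(x_1,Z)\Big(\sum_{k=1}^n\theta_k\Big)^{-1/4},$$

*where $C$ depends only on $\gamma/\tau$.*

*Proof.* Use Lemma 2.4 with $m=1$, $A_1=I$, $J=J_\gamma^B$, $G_1=\tau F$, $\epsilon=\gamma/\tau$ and $\beta_0=1-\theta$. Here $0<|\beta_0|<1$ and $\delta=0$, so $V=I+\theta(U-I)$ is nonexpansive.

The point $x_{n+1}$ is a convex combination of $x_n$ and $Vx_n$. Hence

$$\|x_{n+1}-Vx_{n+1}\|\leqslant\|x_{n+1}-Vx_n\|+\|x_{n+1}-x_n\|=\|x_n-Vx_n\|.$$

For $p\in Z=\mathrm{Fix}(U)$, the distance $\|x_n-p\|$ is nonincreasing as well. Convexity and (2.3) give

$$c\,\frac{\theta_n}\theta\|x_n-Ux_n\|^4\leqslant\|x_1-p\|^2\big(\|x_n-p\|^2-\|x_{n+1}-p\|^2\big).$$

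Summing proves the estimate. By Lemma 2.1(iii), all weak cluster points lie in $Z$. A Fejér monotone sequence with this property converges weakly [2, Theorem 5.5]. □

## 4. Numerical examples

The following examples are computed exactly. They illustrate the bounds and show why several hypotheses are needed.

**Example 4.1** (planar data). Let $H_1=H_2=\mathbb C$, viewed as $\mathbb R^2$, and let $A_j=I$ and $\theta=1-\beta_0$. Let $\lambda B_j$ and $\lambda B$ be multiplication by $i\omega$ and $i(2-\epsilon)\omega$. Planar rotations are also the extremal mappings in [6]. Then $V$ is multiplication by

$$V_\theta(\omega)=1-\theta+\theta\,\frac{1+i(1-\epsilon)\omega}{(1+i\omega)(1+i(2-\epsilon)\omega)},$$

and

$$1-|V_\theta(\omega)|^2=\frac{\theta\omega^2\big[2(4-\epsilon-2\theta)+(2-\theta)(2-\epsilon)^2\omega^2\big]}{(1+\omega^2)(1+(2-\epsilon)^2\omega^2)}. \tag{4.1}$$

For the coefficients $(\frac13,\frac13,\frac13)$ used in [10], we get $\epsilon^*=8/3$. At $\epsilon=3$ and $\omega=1/2$, the multiplier is $(13-8i)/15$, with squared modulus $233/225$. Thus (1.2) diverges for $S_i=I$, $f=0$ and $x_1\neq0$.

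Formula (4.1) also shows that no constant relaxation above $2-\gamma/(2\tau)$ is allowed in Theorem 3.6. At the endpoint, the choice $\omega=n^{-1/4}$ shows that the exponent $1/4$ there is optimal. The excluded step $\gamma=2\tau$ fails for $B=0$, $F=I/\tau$ and $\theta_n\equiv1$, since then $U=-I$.

**Example 4.2** (in Theorem 3.1, $o$ cannot be replaced by $O$). In Example 4.1, take $m=1$, $\epsilon=3$, $S_i=I$ and $f=\rho I$ with $\frac12\leqslant\rho<1$. Fix any $0<K\leqslant\frac14$, and let

$$\alpha_n=(n+1)^{-1/2},\qquad \beta_{n,1}=\tfrac12+K\sqrt{\alpha_n}.$$

Then (C1) and (C2) hold, and $\eta_n=O(K\sqrt{\alpha_n})$. The $n$th step is multiplication by

$$\mu_n(\omega)=\big(1-(1-\rho)\alpha_n\big)V_{\theta_n}(\omega),\qquad \theta_n=\frac{(1-\alpha_n)\beta_{n,1}}{1-(1-\rho)\alpha_n}\geqslant\beta_{n,1}-\alpha_n.$$

By (4.1), $\log|V_\theta(\omega)|=\theta(2\theta-1)\omega^2+O(\omega^4)$ uniformly for $0\leqslant\theta\leqslant1$. Since $\theta(2\theta-1)\geqslant\theta-\frac12$, for small $\omega$ we obtain

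$$\log|\mu_n(\omega)|\geqslant(K\sqrt{\alpha_n}-\alpha_n)\omega^2-C\omega^4-2(1-\rho)\alpha_n.$$

With $\omega_N^2=aN^{-1/4}$, it follows that

$$\sum_{n=1}^N\log|\mu_n(\omega_N)|\geqslant\big(Ka-Ca^2-4(1-\rho)-o(1)\big)\sqrt N.$$

Choose $a>0$ small and then $\rho$ close to $1$, so that the right side tends to infinity. On the Hilbert direct sum of these planar problems, the linear maps $x_1\mapsto x_n$ have unbounded norms. The uniform boundedness principle gives an unbounded orbit.

**Example 4.3** (rank $m$ is not enough in Theorem 3.2). Let $H_1=H_2=\mathbb R^m$, with constant coefficients. Choose a basis $p_1,\dots,p_m$ of unit vectors with positive mutual inner products, and put $A_j=\langle\cdot,p_j\rangle p_j+tI$.

For $t=0$, the Perron–Frobenius theorem shows that $\Lambda$ is a simple eigenvalue of $\Gamma$, with eigenvector $v_j=c_jp_j$, $c_j>0$. Fix a small $t>0$. Then each $A_j$ has rank $m$, the top eigenvalue is still simple, and for its eigenvector $v$ the vectors $A_j^*v_j$ still span $\mathbb R^m$.

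We claim that $D\geqslant c\Delta^2$ for some $c>0$, all data and all $\epsilon$ near $\epsilon^*$. Otherwise, after rescaling, there is a sequence of data with $\epsilon\to\epsilon^*$, $\|z\|=1$, $\Delta>0$ and $D\leqslant o(\Delta^2)$. Lemma 2.3 gives $\Sigma=o(\Delta^2)$. Then (2.4) gives $\Delta\asymp\|r\|_\beta$, and Lemma 2.4(ii) gives $\Delta\to0$.

Along a subsequence, $z$ tends to a unit vector $z_\infty$. By the first term of $\Sigma$, we may also assume that $r/\|r\|_\beta$ tends to a top eigenvector $v$. But

$$\langle A_j^*r_j,z\rangle=\|r_j\|^2+s_j/\epsilon=O(\|r\|_\beta^2).$$

Thus $z_\infty\perp A_j^*v_j$ for all $j$, a contradiction. The claimed inequality can replace (2.3) in the proof of Theorem 3.1. Hence some steps larger than $\epsilon^*$ are admissible.

Finally, Table 1 compares the bounds on infinite-dimensional spaces for the equal coefficients $\beta_j=1/(m+1)$, $0\leqslant j\leqslant m$. In every row $L=1$.

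Table 1: Step-size bounds. The last two columns are exact and include the endpoint.

| Operators | $m$ | Bound of [10] | Bound (1.3) | $\epsilon^*$ | $\epsilon_{\rm lin}$ |
|---|---|---|---|---|---|
| $A_j=I$ | 2 | 1 | 8/3 | 8/3 | 8/3 |
| coordinate maps | 2 | 1 | 8/3 | 16/5 | 16/3 |
| coordinate maps | 9 | 1 | 11/5 | 11/3 | 99/5 |
| coordinate maps | $m$ | 1 | $\frac{2(m+2)}{m+1}$ | $\frac{4(m+2)}{m+3}$ | $\frac{2m(m+2)}{m+1}$ |

For coordinate maps and large $m$, the exact range is almost twice that given by (1.3). Tests with linear $B$ alone would overestimate it by a factor of about $m/2$.
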